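# Adaptive model predictive control with kinky inference under a known overshoot bound: convergence, necessity, and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regulation of an unknown, noise-free, Hölder continuous system under hard constraints. The existing convergence guarantee for model predictive control with kinky inference requires a terminal controller that stabilizes every model in the initial uncertainty set. For an optimistic variant of the scheme, much less suffices. We require initial feasibility, a robustly invariant terminal set, and that feedback laws preserving this set can steer the true system to the origin with a known bound on the overshoot. The steering may be arbitrarily slow.

For systems that leave a box invariant, we obtain two further results. First, a class of continuous systems defined by overshoot bounds can be regulated by a single controller, randomized or not, if and only if these bounds vanish uniformly at the origin. Second, for overshoot factor two and large Hölder constants, the scheme attains the optimal rate among deterministic controllers when the time needed to halve the state is constant or polynomial, the latter on a logarithmic or doubly logarithmic scale.

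**Keywords:** Adaptive model predictive control, kinky inference, fundamental limits.

## 1. Introduction

**Motivation.** Adaptive model predictive control (MPC) improves its model while it operates. It is most useful when the initial uncertainty is too large for a fixed robust controller. Yet its guarantees often assume that such a controller is available near the origin. We ask what must really be known in advance, and how much time is lost by having to learn the rest.

**Related works.** Kinky inference (Calliess, 2014), like nonlinear set membership estimation (Milanese and Novara, 2004), encloses an unknown function between two envelopes computed from data. Limon et al. (2017) and Manzano et al. (2022) use it in MPC and establish input-to-state stability. The closest work is Zuliani et al. (2024), whose main theorem gives recursive feasibility, constraint satisfaction, and convergence to the origin. It requires a known terminal cost that decreases, under a known terminal controller, for all initially plausible models. It gives no rate.

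For linearly parametrized systems, Köhler (2026) bounds the cumulative tracking error under soft state constraints, assuming open-loop stability or small uncertainty. Ho et al. (2021) bound the number of mistakes for parametrized families, given an oracle that designs robust controllers. Prajapat et al. (2025) combine pessimistic safety with optimistic planning for Gaussian process models. They reach optimality up to a tolerance, assuming that all plausible models are controllable in a safe set within a known time.

Several of our tools are borrowed. Letting the optimizer select predictions from a confidence set follows Curi et al. (2020). Contraction constraints and variable horizons appear in de Oliveira Kothare and Morari (2000) and Alamir (2017). Yang et al. (2019) and Vinod et al. (2022) combine optimism with packing arguments, and prove regret lower bounds for episodic and one-step problems, respectively. The question of minimal prior knowledge, and the search through a countable list, go back to Mårtensson (1985). Our necessity proof is a diagonalization in the spirit of Gold (1967).

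**Contribution.** We modify the scheme of Zuliani et al. (2024) and prove three results, all for exact state measurements.

- Theorem 1 obtains their three conclusions without a terminal cost or a robustly stabilizing controller. Besides Hölder continuity, robust invariance, and initial feasibility, it requires only asymptotic controllability of the true system, by laws that preserve the terminal set, with a known overshoot bound. Exponential stabilizability is not needed.
- Theorem 2 shows that, on an invariant box, continuity can replace the Hölder condition, whereas the overshoot bound cannot be dropped.
- Theorem 3 gives optimal rates among deterministic controllers on an invariant box, for overshoot factor two and Hölder constant $q\ge400$. With Hölder exponent $\lambda$, state-input dimension $d$, and halving time $K$, a finite quadratic cost can be guaranteed exactly when $\lambda^K>d/(d+2)$. With a polynomial halving time, the worst-case time spent away from the origin is exponential for $\lambda=1$ and doubly exponential for $\lambda<1$.

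**Outline.** Section 2 describes the system and the controller. Section 3 contains the three theorems. Section 4 works out an example, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the maximum norm, $\operatorname{dist}$ for the associated distance, $x^i$ for the $i$-th entry of $x$, and $\mathbf 1$ for the all-ones vector. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $\mathbb R_{\ge0}$ that vanish at zero. A map $g$ *has modulus* $\omega$ if $\|g(z)-g(y)\|\le\omega(\|z-y\|)$ for all $z,y$.

## 2. Problem Setup

**System description:** We consider
$$x_{t+1}=f(x_t,u_t),\tag{1}$$
with measured state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$. Let $z=(x,u)$ and $d=n+m$. The constraints are
$$z_t\in\mathscr Z:=\mathscr X\times\mathscr U,\tag{2}$$
where $\mathscr Z$ is a compact neighborhood of the origin, scaled to lie in the unit ball.

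**Assumption 1.** *The unknown map $f:\mathscr Z\to\mathbb R^n$ satisfies $f(0)=0$ and has modulus $\omega(s)=qs^\lambda$, with known $q>0$ and $\lambda\in(0,1]$.*

Any further prior knowledge is expressed by known sets $G(z)\ni f(z)$. The choice $G\equiv\mathbb R^n$ is allowed.

**Kinky inference:** Let $\mathcal D_t=\{0,z_0,\dots,z_{t-1}\}$. For $z\in\mathbb R^d$ define, entry by entry,
$$w_t^{\max}(z)=\min_{y\in\mathcal D_t}\big[f(y)+\mathbf 1\omega(\|z-y\|)\big],\qquad w_t^{\min}(z)=\max_{y\in\mathcal D_t}\big[f(y)-\mathbf 1\omega(\|z-y\|)\big].$$
Let $F_t(z)$ be the box between these bounds. It is nonempty because $\omega$ is subadditive. It shrinks with $t$, and it contains $f(z)$ for $z\in\mathscr Z$. We measure the novelty of a sample by
$$s_t:=\operatorname{dist}(z_t,\mathcal D_t).$$
The next lemma is a set-valued form of the update bound of Zuliani et al. (2024).

**Lemma 1.** *Every $p\in F_t(z_t)$ satisfies $\|p-x_{t+1}\|\le2\omega(s_t)$. Moreover, for all $z,z'\in\mathbb R^d$ and $p\in F_t(z)$, there is $p'\in F_{t+1}(z')$ with*
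$$\|p-p'\|\le\omega(\|z-z'\|)+2\omega(s_t).$$

*Proof.* Let $y\in\mathcal D_t$ be nearest to $z_t$. Both $x_{t+1}$ and every point of $F_t(z_t)$ lie within $\omega(s_t)$ of $f(y)$, which gives the first claim. By subadditivity,
$$w_t^{\max}(z')\le f(y)+\mathbf 1\omega(\|z'-y\|)\le f(z_t)+\mathbf 1\big[\omega(\|z'-z_t\|)+2\omega(s_t)\big].$$
Hence
$$w^{\max}_{t+1}(z')\ge w_t^{\max}(z')-2\omega(s_t)\mathbf 1\ge w_t^{\max}(z)-\big[\omega(\|z-z'\|)+2\omega(s_t)\big]\mathbf 1.$$
The symmetric estimate holds for $w^{\min}_{t+1}$. Clipping $p$ to $F_{t+1}(z')$ gives $p'$. ∎

This proof uses only that $\omega$ is nondecreasing, subadditive, and a modulus of $f$ on $\mathcal D_{t+1}$.

**Model Predictive Control scheme:** Fix an integer $N\ge1$ and a terminal set $\mathcal X_f\subseteq\mathscr X$. Let $\Pi$ be a family of feedback laws $\mathbb R^n\to\mathbb R^m$ that contains the constants in $\mathscr U$. Its members have a common modulus $\rho\in\mathcal K_\infty$, with $\rho(s)\ge s$.

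At time $t$, a *plan* $(\pi_0,\dots,\pi_{H-1})\in\Pi^H$ generates the tubes
$$\mathcal X_0=\{x_t\},\qquad\mathcal X_{k+1}=\bigcup_{x\in\mathcal X_k}(G\cap F_t)(x,\pi_k(x)).$$
The plan is *safe* if

- $(x,\pi_k(x))\in\mathscr Z$ for all $x\in\mathcal X_k$ and $k<H$, and
- $\mathcal X_k\subseteq\mathcal X_f$ for $\min\{N,H\}\le k\le H$.

In particular, the empty plan is safe when $x_t\in\mathcal X_f$. Let $\Pi_f$ consist of the laws $\pi\in\Pi$ with $(x,\pi(x))\in\mathscr Z$ and $G(x,\pi(x))\subseteq\mathcal X_f$ for all $x\in\mathcal X_f$.

**Assumption 2.** *The set $\mathcal X_f$ is a compact neighborhood of the origin. A function $\sigma\in\mathcal K_\infty$ is known such that, for each $x\in\mathcal X_f$, some sequence of laws in $\Pi_f$ produces a trajectory of (1) from $x$ with*
$$\|z_k\|\le\sigma(\|x\|)\ \text{ for all }k,\qquad x_k\to0.\tag{3}$$

We call $\sigma$ an *overshoot bound*. The laws in (3) and their speed of convergence are unknown. By enlarging $\sigma$, we arrange that $\sigma(r)\ge r$ for all $r$, and that $\sigma(\|x\|)\ge1$ on $\mathscr X\setminus\mathcal X_f$.

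**Remark 1.** Assumption 4 of Zuliani et al. (2024) asks for a law $\kappa_f$ that keeps $\mathcal X_f$ robustly invariant and satisfies
$$V_f(p)-V_f(x)\le-\ell(x,\kappa_f(x))\quad\text{for all }x\in\mathcal X_f,\ p\in G(x,\kappa_f(x)).\tag{4}$$
Here $G$ is their initial enclosure, $V_f$ lies between two $\mathcal K_\infty$ functions of $\|x\|$, and $\ell$ is bounded below by a third. Suppose, as is usual, that $\mathcal X_f$ is a compact neighborhood of the origin and that $\kappa_f$ is continuous with $\kappa_f(0)=0$. Then (4) gives (3) with $\pi_k=\kappa_f$, and a feasible point of their problem is a safe plan. Their hypotheses therefore imply ours, after adjusting $q$ for the change of norm.

The converse fails. Their enclosure for $\mathcal D_0=\{0\}$ contains $p=x$ for small $x$ whenever $\lambda<1$ or $q\ge1$, which contradicts (4). Without additional prior knowledge, (4) thus covers only contractions, which $u=0$ already stabilizes.

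For a radius $r>0$ and a horizon $H\ge0$, problem $\mathrm P_t(r,H)$ minimizes any user-defined cost over safe plans of length $H$ and predictions $\hat x_k$, subject to
$$\begin{aligned}
&\hat x_0=x_t,\qquad\hat z_k=(\hat x_k,\pi_k(\hat x_k)),\qquad\hat x_{k+1}\in F_t(\hat z_k),&&k<H,\\
&\|\hat z_k\|\le\sigma(r)+2^{-H-2}r,&&k<H,\\
&\|\hat x_H\|\le r/2+2^{-H-2}r.
\end{aligned}\tag{5}$$
Safety is required for all plausible trajectories, and contraction for just one. At time $t$, the controller proceeds as follows.

1. If $t\ge1$, $H_{t-1}\ge2$, and $\mathrm P_t(r_{t-1},H_{t-1}-1)$ is feasible, set $r_t=r_{t-1}$ and $H_t=H_{t-1}-1$.
2. Otherwise *reset*: set $r_t=\|x_t\|$, and let $H_t$ be the least $H\ge1$ for which $\mathrm P_t(r_t,H)$ is feasible.
3. Solve $\mathrm P_t(r_t,H_t)$ and apply $u_t=\pi_0(x_t)$.

Any feasible point may be used in step 3. If $x_t=0$, the controller applies $u=0$ from then on. The steps from one reset up to the next form a *stage*. A stage of radius $r$ *fails* if the state reached after its last step has norm greater than $3r/4$.

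## 3. Theoretical analysis

### 3.1 Convergence

We first bound the horizon selected at a reset.

**Lemma 2.** *Let Assumptions 1 and 2 hold. For every $a>0$ there is an integer $\bar H(a)$ with the following property. If a safe plan exists at time $t$ and $r=\|x_t\|\ge a$, then $\mathrm P_t(r,H)$ is feasible for some $1\le H\le\bar H(a)$.*

*Proof.* Let $x\in\mathcal X_f$ with $\|x\|\ge a/2$. Take the laws from (3) and $K\ge1$ with $\|x_K\|<a/2$. By continuity, the same laws applied from any nearby $x'\in\mathcal X_f$ give
$$\|x_K'\|<a/2,\qquad\|z_k'\|<\sigma(\|x'\|)+2^{-K-2}\|x'\|\quad(k<K).$$
By compactness, finitely many such plans serve all these states. Let $\bar K$ be their largest length.

If $x_t\in\mathcal X_f$, use one of these plans. It is safe because its laws belong to $\Pi_f$, and its true trajectory satisfies (5).

Otherwise, truncate the given safe plan to at most $N$ steps. Its last tube lies in $\mathcal X_f$ and contains the true endpoint $x'$. If $\|x'\|\ge a/2$, append a plan that serves $x'$. The result is safe. Its true trajectory ends with norm at most $a/2$ and satisfies $\|z_k\|\le1\le\sigma(r)$. Thus $\bar H(a)=N+\bar K$ suffices. ∎

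Next we show that a failure requires a novel sample. Define $\gamma_1=2\omega$ and $\gamma_{k+1}=\omega\circ\rho\circ\gamma_k+2\omega$. By induction, $\gamma_k\le\gamma_{k+1}$.

**Lemma 3.** *Let Assumption 1 hold. The tail $(\pi_1,\dots,\pi_{H_t-1})$ of the plan used at time $t$ is safe at time $t+1$. If $t$ is the last step of a failing stage, then*
$$\rho(\gamma_{H_t}(s_t))>2^{-H_t-2}r_t.\tag{6}$$

*Proof.* We have $x_{t+1}\in\mathcal X_1$ and $F_{t+1}\subseteq F_t$. The $k$-th tube of the tail is therefore contained in $\mathcal X_{k+1}$, which proves safety.

Set $\bar x_1=x_{t+1}$. By Lemma 1, we can successively choose $\bar x_{k+1}\in F_{t+1}(\bar x_k,\pi_k(\bar x_k))$ so that $\|\bar x_k-\hat x_k\|\le\gamma_k(s_t)$ for $1\le k\le H_t$. All predicted states and inputs then move by at most $\rho(\gamma_{H_t}(s_t))$.

Replacing $H_t$ by $H_t-1$ relaxes both bounds in (5) by $2^{-H_t-2}r_t$. If (6) is false, $\mathrm P_{t+1}(r_t,H_t-1)$ is therefore feasible. For $H_t\ge2$ the stage continues, and for $H_t=1$ we get $\|x_{t+1}\|\le3r_t/4$. In neither case is $t$ the last step of a failing stage. ∎

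**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that a safe plan exists at $t=0$. Then the scheme is feasible at all times, the closed loop satisfies (2), and $(x_t,u_t)\to0$.*

*Proof.* Part a) establishes feasibility, part b) limits the number of failures, and part c) deduces convergence.

**a) Recursive feasibility:** By Lemma 3, a safe plan exists after every step. By Lemma 2, every reset then finds a horizon. Safety gives $z_t\in\mathscr Z$. We may assume $x_t\ne0$ for all $t$, so there are infinitely many stages, each of finite length.

**b) Finitely many failures at each scale:** For $\delta>0$, the points $z_t$ with $s_t>\delta$ are pairwise more than $\delta$ apart. Since $\mathscr Z$ is compact, $s_t\to0$.

Fix $a>0$ and let $K=\bar H(a)$. By Lemmas 2 and 3, the last step of a failing stage of radius at least $a$ satisfies $\rho(\gamma_K(s_t))>2^{-K-2}a$. This can happen only finitely often.

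**c) Convergence:** During a stage of radius $r$, (5) gives $\|z_t\|\le2\sigma(r)$. Since $f(0)=0$, the next radius is at most $\omega(2\sigma(r))$.

After the last failure counted in b), every radius $r\ge a$ is followed by a radius at most $3r/4$. The radius thus falls below $a$, and from then on never exceeds $\bar a=\max\{a,\omega(2\sigma(a))\}$. Hence $\limsup_t\|z_t\|\le2\sigma(\bar a)$. Letting $a\to0$ completes the proof. ∎

### 3.2 Necessity of the overshoot bound

The remaining results concern the *box setting*: $\mathscr Z=[-1,1]^d$, and $f(\mathscr Z)\subseteq\mathscr X$ is known. We take $G\equiv\mathcal X_f=\mathscr X$, constant laws, and $\rho(s)=s$. Every plan is then safe.

A *controller* chooses $u_t\in\mathscr U$ as a function of $x_0,\dots,x_t$ and, if it is randomized, of a random seed. It *regulates* $f$ if $z_t\to0$ almost surely from every initial state.

Let $\Sigma\subseteq\mathcal K_\infty$ be a nonempty set of functions with $\sigma(r)\ge r$. Let $\mathcal C(\Sigma)$ consist of all continuous $f:\mathscr Z\to\mathscr X$ with $f(0)=0$ that have an overshoot bound in $\Sigma$.

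**Theorem 2.** *In the box setting, a single controller regulates every system in $\mathcal C(\Sigma)$ if and only if*
$$\lim_{r\to0}\ \sup_{\sigma\in\Sigma}\sigma(r)=0.\tag{7}$$
*If (7) holds, the controller can be chosen deterministic. If (7) fails, no randomized controller regulates even the $2$-Lipschitz members of $\mathcal C(\Sigma)$. For $n\ge2$, this impossibility persists when only $x_t\to0$ is required.*

For example, the bound $\sigma(r)=\Gamma r$ suffices when $\Gamma$ is known, however large. It does not suffice when $\Gamma$ is unknown.

*Proof.* **a) Sufficiency:** By (7), the function $\min\{1,\sup_\Sigma\sigma\}$ has a $\mathcal K_\infty$ majorant. This is an overshoot bound for the whole class, and we use it in (5). It remains to replace the unknown modulus.

For each band of radii $(2^{-i-1},2^{-i}]$, enumerate the pairs $(\tilde\omega,K)$ in which $K\ge1$ is an integer, $\tilde\omega$ is a minimum of finitely many affine functions with positive rational coefficients, and
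$$\tilde\gamma_K(0)<2^{-K-i-3}.\tag{8}$$
Here $\tilde\gamma_K$ is $\gamma_K$ built from $\tilde\omega$. Each such $\tilde\omega$ is continuous, increasing, and subadditive.

A stage builds $F_t$ from the first remaining pair in the list of its band. That pair is discarded if no $H\le K$ is feasible at the reset. It is also discarded as soon as $\tilde\omega$ is not a modulus of $f$ on the data, and this triggers a reset.

Every list contains a pair that is never discarded. Indeed, by uniform continuity there are rationals $p_l>0$ such that $f$ has modulus $1/l+p_ls$ for each integer $l\ge1$. The moduli $\tilde\omega_j(s)=\min_{l\le j}(1/l+p_ls)$ satisfy $\tilde\omega_j(e_j)\to0$ whenever $e_j\to0$. By induction on $K$, the corresponding values $\tilde\gamma_K(0)$ tend to zero as $j\to\infty$. So (8) holds for $K=\bar H(2^{-i-1})$ and large $j$. The proof of Lemma 2 uses only continuity of $f$ and $f(z)\in F_t(z)$, so this pair passes both tests.

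Each band therefore has finitely many discards. After the last one, Lemmas 1 and 3 apply to its stages, and a failure requires $\tilde\gamma_K(s_t)>2^{-K-i-3}$. By (8) and $s_t\to0$, each band has finitely many failures. Part c) of the previous proof now applies, with $\omega$ replaced by a modulus of continuity of $f$.

**b) A family of systems:** Suppose (7) fails. Then there is $a\in(0,1]$ such that, for every $r>0$, some $\sigma\in\Sigma$ has $\sigma(r)\ge a$.

Write $y=x^1$ and $v=u^1$. For a nonempty set $E\subset\mathbb R^2$, let $f_E$ have first entry
$$y^+=\max\{y/2,\ y-\operatorname{dist}((y,v),E)\}.$$
Its second entry, if present, is $v$, and all other entries are zero. This map is $2$-Lipschitz, sends $\mathscr Z$ into $\mathscr X$, and fixes the origin. Starting from $y_0=1$, the sequence $y_t$ is nonincreasing and $y_t\ge2^{-t}$.

Call $\{\xi\}\times[-a/2,a/2]$ the *barrier at* $\xi>0$. If $E$ contains it, a step from $y\ge\xi$ to $y^+<\xi$ requires $|v|>a/2$.

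If $E$ is contained in finitely many barriers, the lowest at $\xi$, then $f_E\in\mathcal C(\Sigma)$. To see this, apply $v=a$ while $y\ge\xi$. Each such step lowers $y$ by at least $\min\{y,a\}/2$. Once $y<\xi$, the input $v=0$ gives convergence. Any $\sigma\in\Sigma$ with $\sigma(\xi)\ge a$ is an overshoot bound.

**c) Necessity:** Suppose a controller achieves $y_t\to0$ almost surely on all these systems, from $x_0=(1,0,\dots,0)$. Set $E_0=\emptyset$ and $t_0=0$. For $j\ge1$, let $\xi_j=a2^{-t_{j-1}-1}$, and let $A_j$ be the union of $E_{j-1}$ and the barrier at $\xi_j$. For the closed loop with $f_{A_j}$, choose

- a time $t_j>t_{j-1}$ with $\mathbb P(y_{t_j}\ge\xi_j)\le2^{-j}$, and
- a nonempty open interval $I_j\subset(0,\xi_j)$ with $\mathbb P(v_t\in I_j\text{ for some }t<t_j)\le2^{-j}$.

The interval exists because, among $M$ disjoint intervals, one is hit with probability at most $t_j/M$. Put $E_j=A_j\setminus(\{\xi_j\}\times I_j)$ and $E=\bigcup_jE_j$.

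The system $f_E$ has the overshoot bound $\sigma(r)=r$. Indeed, the barriers accumulate only at $y=0$, and each has a gap. The largest decrease of $y$ achievable with $0\le v\le y$ is therefore positive and continuous on $(0,1]$. Choosing it at every step gives convergence, and $v=0$ does so for $y\le0$. Thus $f_E\in\mathcal C(\Sigma)$.

Now run $f_E$ and $f_{A_j}$ with the same seed. Before time $t_j$, the later barriers are at distance at least $y_t/2$ and have no effect. The gap $I_j$ has no effect unless $v_t\in I_j$. With probability at least $1-2^{1-j}$, the two trajectories therefore agree up to time $t_j$ and fall below $\xi_j$ by then. Since $y_{t_{j-1}}>\xi_j$, this requires $|v_t|>a/2$ for some $t\in[t_{j-1},t_j)$.

By the Borel–Cantelli lemma, the closed loop with $f_E$ almost surely has $|v_t|>a/2$ infinitely often. For $n\ge2$, the same holds for $x_{t+1}^2=v_t$. ∎

### 3.3 Optimal rates

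We say that $x$ *can be halved in $K$ steps* if some inputs give, from $x$,
$$\|z_k\|\le2\|x\|\quad(k<K),\qquad\|x_K\|\le\|x\|/2.$$
Let $\nu:(0,1]\to\mathbb N_{>0}$ be nonincreasing. Let $\mathcal F_\nu$ consist of the systems in the box setting that satisfy Assumption 1 and in which every $x\ne0$ can be halved in at most $\nu(\|x\|)$ steps. By concatenation, they have the overshoot bound $2r$.

Let $T(\varepsilon)=\#\{t:\|x_t\|>\varepsilon\}$. Let $T^*(\varepsilon)$ be the infimum, over deterministic controllers that may depend on $\nu$, of the supremum of $T(\varepsilon)$ over $f\in\mathcal F_\nu$ and $x_0\in\mathscr X$. Define
$$b_K=\sum_{k=1}^K\lambda^{-k},\qquad\mu_K=d(\lambda^{-K}-1),\qquad M_K(r)=q^{db_K}r^{-\mu_K}.$$
The inverse of the $K$-fold composition $\omega^{\circ K}$ is $s\mapsto q^{-b_K}s^{\lambda^{-K}}$.

Our lower bounds rest on a local modification of the system $x^+=x/4$ that delays a given controller.

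**Lemma 4.** *Let $q\ge400$, $\varphi=\omega/25$, and $K\ge1$. Fix a deterministic controller and a history that ends at a state $\xi$ with $0<r=\|\xi\|\le1/4$. Let $O=\{x:\|x-\xi\|<r/2\}$. There is $f_\xi:\mathscr Z\to\mathscr X$ such that:*

1. *the map $f_\xi(z)-x/4$ has modulus $10\varphi$ and vanishes for $x\notin O$;*
2. *$\|f_\xi(z)\|>r/8$ for $x\in O$;*
3. *every $x\in O$ can be halved in at most $K$ steps, with all states but the last in $O$;*
4. *if the history is continued with $f_\xi$, the norm of the state stays at least $r$ for at least $200^{-db_K}M_K(r)$ steps.*

*Proof.* By symmetry, assume $\xi^1=r$. Note that $\varphi(s)\ge4s$ on $[0,2]$. Set $\delta_K=r/8$ and $\delta_k=\varphi^{-1}(\delta_{k+1})$, so that $\delta_k\le\delta_{k+1}/4$.

**a) A cycle of states:** Let $B_k=\lfloor\delta_{k+1}/(4\delta_k)\rfloor\ge\delta_{k+1}/(8\delta_k)$. Let $C$ be the set of points
$$\xi+4\sum_{k=0}^{K-1}\delta_ka_k,\qquad a_k\in\{0,\dots,B_k-1\}^n.$$
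The digits with index below $k$ contribute a vector in $[0,\delta_k]^n$, by telescoping. Thus $C\subset\xi+[0,\delta_K]^n$. If $k$ is the highest index at which the digits of $c,c'\in C$ differ, then
$$3\delta_k\le\|c-c'\|\le\delta_{k+1}.\tag{9}$$

Treat the digits as a cyclic counter in which $a_{K-1}$ moves fastest and carries pass to lower indices. Its successor map $g$ runs through $C$ in a single cycle. The digits of $g(c)$ above any index $k$ depend only on those of $c$ above $k$. By (9) and $\delta_{k+1}=\varphi(\delta_k)$, the map $g$ has modulus $\varphi$.

Extend each entry of $g$ by McShane's formula $\min_{c\in C}[g^i(c)+\varphi(\|x-c\|)]$, and clip the result to $\xi+[0,\delta_K]^n$. This preserves the modulus.

The set $C$ has holes at each scale. For $1\le j<K$:

> (H) Every closed interval of length $3\delta_j$ contains a point at distance at least $\delta_j$ from $\{c^1:c\in C\}$.

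Indeed, these first entries lie in intervals $[p,p+\delta_j]$ whose left endpoints are at least $3\delta_j$ apart, by the estimate behind (9). The open intervals $(p-\delta_j,p+2\delta_j)$ are disjoint, so they cannot cover a closed interval of length $3\delta_j$.

**b) The system:** Let $Q=\lceil(\delta_K/\delta_0)^m\rceil$. Feed the controller the states $\xi,g(\xi),g(g(\xi)),\dots$ for $Q$ full cycles, and record the resulting state-input pairs. Let $W=\{x:\|x-\xi\|\le r/4\}$, and let $E$ be the union of the recorded pairs and $W\times\{0\}$. Put
$$\psi(z)=8\varphi(\operatorname{dist}(z,E)).$$
Define $f_\xi(z)$ by clipping $x/4$ to the box $g(x)+[-\psi(z),\psi(z)]^n$. Each entry lies between those of $x/4$ and $g(x)$, so $f_\xi(z)\in\mathscr X$.

On $E$ we have $f_\xi=g$. The closed loop therefore follows the recorded pairs for
$$Q|C|\ge8^{-Kn}(\delta_K/\delta_0)^d\ge200^{-db_K}M_K(r)$$
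steps. Here we used $\delta_0=(q/25)^{-b_K}\delta_K^{\lambda^{-K}}$ and $b_K\ge K$. Since $c^1\ge r$ on $C$, this proves property 4.

Each entry of $f_\xi$ is a median of three functions with modulus $9\varphi$. Hence $f_\xi-x/4$ has modulus $10\varphi$. Moreover,
$$\|x/4-g(x)\|\le\|x-\xi\|/4+7r/8.\tag{10}$$
For $x\notin O$, put $s=\|x-\xi\|-r/4\ge r/4$. The right side of (10) is at most $4s$, whereas $\psi(z)\ge32s$. So $f_\xi(z)=x/4$, which proves property 1.

For $x\in O$, we have $r/8<x^1/4<3r/8$ and $g^1(x)\ge r$. Hence
$$f_\xi^1(z)=\max\{x^1/4,\ g^1(x)-\psi(z)\},\tag{11}$$
which proves property 2. By (10) and $8\varphi(\delta_{K-1})=r$, we also have
$$x\in O,\quad\operatorname{dist}(z,E)\ge\delta_{K-1}\quad\Longrightarrow\quad f_\xi(z)=x/4.\tag{12}$$

**c) Halving:** If $x\in O\setminus W$, then $\operatorname{dist}(x,C)\ge\delta_K$. By (12), the input $\delta_K\mathbf 1$ halves $x$ in one step.

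Let $x\in W$. We construct successive states $y_0=x,y_1,\dots,y_{K-1}\in W$, together with auxiliary inputs $v_k$ such that
$$\|v_k\|\le r,\qquad\operatorname{dist}((y_k,v_k),E)\ge\delta_k.$$

For $k=0$, at most one $c\in C$ is at distance less than $\delta_0$ from $x$, and at most $Q$ inputs were recorded at $c$. A grid of mesh $2\delta_0$ in $[\delta_K,r]^m$ has at least $(7\delta_K/(2\delta_0))^m>Q$ points. Each recorded input is at distance less than $\delta_0$ from at most one of them. A remaining grid point serves as $v_0$.

Suppose $y_k,v_k$ are given and $k\le K-2$. On the segment from $0$ to $v_k$, the function $\psi(y_k,\cdot)$ takes every value $\eta\in[0,3\delta_{k+1}]$. Since $\eta\le3r/32$, (11) shows that the successor has first entry $g^1(y_k)-\eta$. By (H), some input on this segment gives $\operatorname{dist}(y_{k+1},C)\ge\delta_{k+1}$. Also $\|y_{k+1}-\xi\|\le r/8+3r/32$, so $y_{k+1}\in W$. Take $v_{k+1}=\delta_K\mathbf 1$.

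Finally, apply $v_{K-1}$. By (12), $\|y_K\|\le5r/16$. All pairs used have norm at most $5r/4$. Since $\|x\|\ge3r/4$, this proves property 3. ∎

**Theorem 3.** *In the box setting, let $q\ge400$, $K\ge1$, and $\alpha>0$. As $\varepsilon\to0$, the following hold, where $\asymp$ denotes equality up to constant factors.*

| Halving time | $\lambda=1$ | $\lambda<1$ |
|---|---|---|
| $\nu\equiv K$ | $T^*(\varepsilon)\asymp q^{dK}\log(1/\varepsilon)$ | $T^*(\varepsilon)\asymp q^{db_K}\varepsilon^{-d(\lambda^{-K}-1)}$ |
| $\nu(r)=\lceil r^{-\alpha}\rceil$ | $\log T^*(\varepsilon)\asymp\varepsilon^{-\alpha}$ | $\log\log T^*(\varepsilon)\asymp\varepsilon^{-\alpha}$ |

*In the first row, the constants do not depend on $q$. The scheme of Section 2 with $\sigma(r)=2r$ attains all four upper bounds without knowing $\nu$.*

*Moreover, let $\nu\equiv K$. If $\lambda^K>d/(d+2)$, the scheme keeps $\sum_t\|z_t\|^2$ bounded uniformly over $\mathcal F_\nu$. Otherwise, every deterministic controller has $\sum_t\|x_t\|^2=\infty$ for some $f\in\mathcal F_\nu$ and some initial state.*

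*Proof.* Parts a) and b) give bounds for an arbitrary $\nu$. Part c) evaluates them.

**a) Upper bound:** At a reset of radius $r$, a true halving trajectory satisfies (5). Hence $H_t\le\nu(r)$. Throughout the stage, $\|z_t\|\le3r$ and $\|\hat x_1\|\le3r$.

Fix $R\in(0,1]$ and let $J=\nu(R/6)$. Call a stage *exceptional* if its radius $r$ is at most $R$ and it ends with norm greater than $3R/4$. Such a stage fails. We claim that its last step satisfies
$$\gamma_J(s_t)>2^{-J}R/24.$$
If $r\ge R/6$, this follows from (6). If $r<R/6$, then $\|\hat x_1\|<R/2$, and Lemma 1 gives $\gamma_1(s_t)>R/4$.

Since $\omega(s)\ge s$ on $[0,1]$, induction gives $\gamma_J\le3^J\omega^{\circ J}$ there. As $s_t\le1$, we obtain
$$s_t>\delta:=q^{-b_J}\big(6^{-J}R/24\big)^{\lambda^{-J}}.$$
The last samples of the exceptional stages are thus pairwise more than $\delta$ apart, and lie in a ball of radius $3R$. Since $\delta\le R$, there are at most $(7R/\delta)^d$ of them.

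A stage with radius in $(3R/4,R]$ is either exceptional or ends with norm at most $3R/4$. Between two stages of the second kind there is an exceptional stage of radius at most $3R/4$. The band therefore contains at most $1+(7R/\delta)^d$ stages, each of length at most $J$. Their total length is at most
$$8^dJ\,(24\cdot6^J)^{d\lambda^{-J}}M_J(R).\tag{13}$$
Hence $T(\varepsilon)$ is at most the sum of (13) over all $R=(3/4)^i>\varepsilon/3$ with $i\ge0$.

**b) Lower bound:** Fix a deterministic controller. Start from $f^{(0)}(z)=x/4$ and $\|x_0\|=1$, and let $\xi_1=x_1$.

Given $\xi_j$, with $r_j=\|\xi_j\|$, apply Lemma 4 with $K_j=\nu(2r_j)$. Obtain $f^{(j)}$ from $f^{(j-1)}$ by substituting $f_{\xi_j}$ on the corresponding set $O_j$. We maintain the property that all states preceding $\xi_j$ have norm at least $4r_j$. The substitution then leaves the history unchanged.

Run the closed loop with $f^{(j)}$ until the first time $\tau$ with $\|x_\tau\|\le r_j/2$. By properties 1 and 2, $\|x_\tau\|>r_j/8$ and $x_{\tau+1}=x_\tau/4$. Set $\xi_{j+1}=x_{\tau+1}$. The maintained property holds again, and
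$$r_1=1/4,\qquad r_j/32<r_{j+1}\le r_j/8.\tag{14}$$
In particular, the sets $O_j$ are disjoint.

Let $f$ be the system with all substitutions made. At any two points, at most two of the differences $f_{\xi_j}-x/4$ are nonzero. Hence $f$ has modulus $21\varphi\le\omega$. States outside all $O_j$ are halved in one step. States in $O_j$ are halved in at most $K_j\le\nu(\|x\|)$ steps, by property 3. Thus $f\in\mathcal F_\nu$. Later substitutions do not alter earlier history, so property 4 gives
$$T(\varepsilon)\ge\sum_{j:\,r_j>\varepsilon}(q/200)^{db_{K_j}}\,r_j^{-\mu_{K_j}}.\tag{15}$$

If $\tau$ does not exist for some $j$, take $f=f^{(j)}$. Then $T(\varepsilon)=\infty$ for $\varepsilon\le r_j/2$, and the cost is infinite. In this case (14) and (15) remain valid with $r_{i+1}:=r_i/8$ for $i\ge j$.

**c) Rates:** By (14), for small $\varepsilon$ the number of radii $r_j>\varepsilon$ is of order $\log(1/\varepsilon)$. The smallest of them is at most $32\varepsilon$.

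Let $\nu\equiv K$. Up to constants independent of $q$, both bounds are sums of $M_K$ over geometrically decreasing radii down to order $\varepsilon$. This gives the first row.

By (13), the cost of the scheme is at most a constant times $\sum_{i\ge0}(3/4)^{i(2-\mu_K)}$. The cost in b) is at least a constant times $\sum_jr_j^{2-\mu_K}$. Both series converge exactly when $\mu_K<2$, that is, when $\lambda^K>d/(d+2)$.

Let $\nu(r)=\lceil r^{-\alpha}\rceil$. The upper bound has $O(\log(1/\varepsilon))$ terms, each with $J=O(\varepsilon^{-\alpha})$. The logarithm of (13) is $O(J)$ for $\lambda=1$, and $O\big(\lambda^{-J}(J+\log(1/\varepsilon))\big)$ for $\lambda<1$.

Conversely, the last term of (15) is at least $2^{db_{K_j}}$, with $K_j\ge(64\varepsilon)^{-\alpha}$. We have $b_{K_j}=K_j$ for $\lambda=1$, and $b_{K_j}\ge\lambda^{-K_j}$ for $\lambda<1$. This gives the second row. ∎

## 4. Illustrative example

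On $[-1,1]^2$, consider
$$f(x,u)=x-\tfrac12x^3\max\{0,\ 1-2|2u-x|\}.$$
This system leaves $[-1,1]$ invariant and satisfies Assumption 1 with $q=4$ and $\lambda=1$. The input $u=x/2$ gives $x^+=x-x^3/2$, so $\sigma(r)=r$ is an overshoot bound. No input decreases $|x|$ faster, so the system is not exponentially stabilizable. By Theorem 1, our scheme regulates it from every initial state.

For comparison, take certainty-equivalent MPC with horizon one, any positive definite weights in the cost $Qx^2+Ru^2+P(x^+)^2$, and the midpoint of $F_t$ as its model. Start at $x_0=1$. The initial midpoint is zero, so $u_0=0$ and $x_1=1$.

From then on, the midpoint at $(1,u)$ equals $1$ for all $|u|\le3/4$. A minimizer therefore satisfies $u=0$ or $|u|>3/4$. In both cases $f(1,u)=1$, and by induction $x_t=1$ for all $t$. Thus (4) cannot simply be deleted while keeping certainty-equivalent predictions.

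## 5. Conclusion

For an optimistic MPC scheme with kinky inference, the robust terminal decrease condition can be replaced by asymptotic controllability of the true system with a known overshoot bound. On an invariant box, such a bound is also necessary in the sense of Theorem 2, and the scheme is rate-optimal for the classes of Theorem 3.

The analysis assumes noise-free data and exact feasibility tests for nonconvex problems whose horizon may grow without bound. We prove convergence, not Lyapunov stability, and $T(\varepsilon)$ counts the steps spent outside a ball rather than the time of the last one. Whether randomization improves the rates of Theorem 3 is not settled here.

## References

- M. Alamir. Contraction-based nonlinear model predictive control formulation without stability-related terminal constraints. *Automatica*, 75, 2017.
- J.-P. Calliess. *Conservative decision-making and inference in uncertain dynamical systems*. PhD thesis, University of Oxford, 2014.
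- S. Curi, F. Berkenkamp, and A. Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. arXiv:2006.08684, 2020.
- S. L. de Oliveira Kothare and M. Morari. Contractive model predictive control for constrained nonlinear systems. *IEEE Transactions on Automatic Control*, 45, 2000.
- E. M. Gold. Language identification in the limit. *Information and Control*, 10, 1967.
- D. Ho, H. M. Le, J. C. Doyle, and Y. Yue. Online robust control of nonlinear systems with large uncertainty. *AISTATS*, 2021.
- J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.
- D. Limon, J. Calliess, and J. M. Maciejowski. Learning-based nonlinear model predictive control. *IFAC-PapersOnLine*, 50(1), 2017.
- J. M. Manzano, D. Muñoz de la Peña, and D. Limon. Input-to-state stable predictive control based on continuous projected kinky inference. *International Journal of Robust and Nonlinear Control*, 2022.
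- B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6, 1985.
- M. Milanese and C. Novara. Set membership identification of nonlinear systems. *Automatica*, 40, 2004.
- M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause. Safe and near-optimal control with online dynamics learning. arXiv:2509.16650, 2025.
- A. P. Vinod, A. Israel, and U. Topcu. On-the-fly control of unknown nonlinear systems with sublinear regret. arXiv:2206.11103, 2022.
- L. F. Yang, C. Ni, and M. Wang. Learning to control in metric space with optimal regret. arXiv:1905.01576, 2019.
- R. Zuliani, R. Soloperto, and J. Lygeros. Convergence guarantees for adaptive model predictive control with kinky inference. *L4DC*, PMLR 242:1058–1070, 2024. arXiv:2312.11329.
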